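\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem*{conditionR}{Condition R}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Su}{\mathscr{S}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Testing for unobserved heterogeneous treatment effects:\\ shorter proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HHX16} characterize homogeneity of the effect of an endogenous binary treatment by conditional independence between a binary instrument and an adjusted outcome. They assume a valid instrument, monotone selection, a monotone single index, and full complier support. We give a short proof, based on the fact that any two left half-lines are nested. It needs one of two regularity conditions: almost sure continuity in the index, or the strict monotonicity of the complier c.d.f.\ that the original proof uses. An example shows that the characterization can fail when neither holds. We also shorten the derivation of the limits of their two Kolmogorov--Smirnov statistics, under moment, boundedness and first-stage rate conditions that we make explicit. With a continuous covariate, an average over sample splits replaces the limit theory of $U$-processes.
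\end{abstract}

\section{Introduction}

Whether people with the same covariates gain equally from a treatment is a basic question in program evaluation. See e.g.\ \citet{HSC97} and \citet{IA94}. \citet{LW14} turn it into a question of conditional independence when the treatment is unconfounded. \citet{HHX16}, henceforth HHX, do the same for an endogenous treatment. This paper gives simpler proofs of their results.\footnote{Theorem numbers and comparisons of proofs refer to the 2016 text. \citet{HHX18} is a revision, later published in \emph{Econometric Theory}.}

The model is
\[
Y=g(D,X,\epsilon),
\]
with a binary treatment $D$, covariates $X$, an unobservable $\epsilon$, and a binary instrument $Z$. Let $\delta(X)$ be the conditional Wald ratio and $W=Y+(1-D)\delta(X)$. The main theorem of HHX assumes a valid instrument, monotone selection, a monotone single index, and full complier support. It says that the individual effect depends on $X$ alone if and only if
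\[
W\indep Z\mid X.
\]
Two further theorems give the limits of test statistics built on this restriction.

The original proof of the main theorem follows \citet{VX17}; see also \citet[Theorem 1]{FVX20}. It splits the distribution of $W$ by treatment status and transfers the support condition to the latent index. It then inverts the structural function to form the counterfactual mapping, and identifies that mapping by matching strictly monotone complier distributions. We use no inverse and no counterfactual mapping. Instead, we observe that the distance between the two conditional c.d.f.'s of $W$ at a point $w$ \emph{equals} the mass of compliers whose two adjusted outcomes straddle $w$. This gives the theorem for compliers at once, and a passage to the limit gives it for everyone else.

For the test with a continuous covariate, HHX expand two $U$-processes for each value of the instrument, symmetrize them, and invoke \citet{NP88} and \citet{PSS89}. We write the whole contrast as one double sum, in which the index of the process acts on only the first observation of each pair. Once the sample is split in two, the degenerate part of this sum is an ordinary weighted empirical c.d.f. Only textbook results on sums of independent variables are then needed, and one argument covers the null and the alternative. The discrete case reduces to two exact identities.

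The printed statements need some repairs, and it is the repaired statements that we prove. In the main theorem, the instrument must be jointly independent of both errors, as in \citet{HHX18}. A regularity condition is also needed, as Section~\ref{sec:disc} shows. The original proof uses the former and a special case of the latter. For the limit theorems, Section~\ref{sec:tests} lists the conditions that the original proofs use without stating, and corrects a sign and the range of a supremum.

Several ingredients are borrowed. The cancellation of noncompliers is due to \citet{IA94} and \citet{IR97}, and \citet{Ab02} uses it to compare complier distributions. The nesting of half-lines underlies the classical formula for the $L^1$ transport distance on the line \citep{Va74}. Averaging over splits is the decoupling device of \citet{BT87}; see \citet{dG99} for decoupling of $U$-statistics. The discrete expansion is of the type in \citet{Du73}. From HHX we keep the Bernstein bound for the first stage and the plan of linearizing and then projecting.

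Section~\ref{sec:model} states the model and the main theorem. Section~\ref{sec:tests} treats the tests, first with discrete and then with continuous covariates. The theorems are proved in Appendix~\ref{app:proofs}, and two technical lemmas in Appendix~\ref{app:tech}.

\section{Model and Testable Restrictions}\label{sec:model}

Let $Y=g(D,X,\epsilon)\in\R$, where $D,Z\in\{0,1\}$ and $X$ and $\epsilon$ are random vectors. Write $Y_d=g(d,X,\epsilon)$, and let $\Su_A$ be the support of a random vector $A$. The null hypothesis is
\[
\mathbb H_0:\quad Y_1-Y_0=\tau(X)\ \text{ a.s., for some measurable function }\tau,
\]
and $\mathbb H_1$ is its negation. Since $Y_d=d(Y_1-Y_0)+Y_0$, the null says that $g$ is a function of $(d,x)$ plus a function of $(x,\epsilon)$. When $g(d,x,\cdot)$ is continuous, an almost sure equality given $X=x$ extends to all of $\Su_{\epsilon|X=x}$.

Let $p(x,z)=\P(D=1|X=x,Z=z)$ and $\mu(x,z)=\E(Y|X=x,Z=z)$. Both are taken to be well defined and finite for $z=0,1$.

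\begin{assumption}\label{a:iv}
$Z\indep\epsilon\mid X$, and $\pi(x)\equiv p(x,1)-p(x,0)>0$ for every $x\in\Su_X$.
\end{assumption}

\begin{assumption}[Single index]\label{a:index}
$Y_d=\tilde g(d,X,V)$ for a scalar index $V=\nu(X,\epsilon)$, where $\tilde g$ and $\nu$ are measurable and each $\tilde g(d,x,\cdot):\R\to\R$ is strictly increasing.
\end{assumption}

\begin{assumption}[Monotone selection]\label{a:sel}
$D=\I[\eta\le\theta(X,Z)]$ for a scalar $\eta$ with $Z\indep(\epsilon,\eta)\mid X$.
\end{assumption}

\noindent
These are the first three assumptions of HHX, with the joint independence written out as in \citet[Assumption C]{HHX18}. Let $\mathcal C=\{\theta(X,0)<\eta\le\theta(X,1)\}$ be the event of being a complier. Define
\begin{equation}\label{eq:wald}
\delta(x)=\frac{\mu(x,1)-\mu(x,0)}{p(x,1)-p(x,0)},\qquad W=Y+(1-D)\delta(X).
\end{equation}
This choice of $\delta$ makes $\E(W|X,Z)=\E(W|X)$ under either hypothesis.

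\begin{lemma}\label{l:straddle}
Suppose Assumptions \ref{a:iv}--\ref{a:sel} hold. Then, for every $w$,
\begin{multline*}
\big|F_{W|XZ}(w|x,0)-F_{W|XZ}(w|x,1)\big|\\
=\P\big(\mathcal C,\ \min\{Y_0+\delta(x),Y_1\}\le w<\max\{Y_0+\delta(x),Y_1\}\ \big|\ X=x\big).
\end{multline*}
\end{lemma}

\noindent
Integrating over $w$ shows that the area between the two c.d.f.'s is $\E[\,|Y_1-Y_0-\delta(x)|\,\I_{\mathcal C}\,|X=x]$. The data thus measure heterogeneity among compliers directly. The support condition of HHX links compliers to the rest of the population.

\begin{assumption}\label{a:supp}
$\Su_{Y_d|X=x,\,\mathcal C}=\Su_{Y_d|X=x}$ for $d=0,1$ and every $x\in\Su_X$.
\end{assumption}

HHX also describe $g$ as smooth. We use the following condition in its place.

\begin{conditionR}
For each $x\in\Su_X$, at least one of the following holds given $X=x$:
(i) $V$ is almost surely a continuity point of $\tilde g(1,x,\cdot)$;
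(ii) the c.d.f.\ of $Y_1$ given $\mathcal C$ is strictly increasing on its support.
\end{conditionR}

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:iv}--\ref{a:supp} and Condition R hold. Then $\mathbb H_0$ is equivalent to $W\indep Z\mid X$. The implication from $\mathbb H_0$ to independence needs only Assumption \ref{a:iv}.
\end{theorem}

\subsection{Discussion: the regularity condition}\label{sec:disc}

Part (ii) of Condition R is asserted and used in the proof of HHX. Theorem~\ref{t:main} therefore covers every case in which that proof is valid. In particular, (ii) holds if $g(1,x,\cdot)$ is continuous and $\Su_{\epsilon|X=x}$ is connected, since the support in Assumption~\ref{a:supp} is then an interval. Part (i) holds if $\tilde g(1,x,\cdot)$ is continuous. It also holds if $Y_1$ has no atoms given $X=x$, since a monotone function has countably many discontinuities.

Condition R cannot simply be dropped, even for smooth $g$. Take no covariates, and let $Z$ be a fair coin independent of $\epsilon$. With probability $1/2$ let $\epsilon=V=0$. Otherwise let $V=1/\epsilon$ be uniform on $[-1,1]$. Put
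\[
\tilde g(0,v)=v+\I(v>0),\qquad \tilde g(1,v)=v+\I(v\ge0),\qquad \theta(z)=z,\qquad \eta=1+\I(\epsilon=0).
\]
Each $g(d,\cdot)$ is smooth on $\Su_\epsilon=(-\infty,-1]\cup\{0\}\cup[1,\infty)$. The compliers are those with $\epsilon\ne0$, and all four supports in Assumption~\ref{a:supp} equal $[-1,0]\cup[1,2]$. So Assumptions \ref{a:iv}--\ref{a:supp} hold. Here $Y=Y_0$, which gives $\delta=0$ and $W=Y_0\indep Z$. Yet the effect $Y_1-Y_0=\I(\epsilon=0)$ is not constant.

\section{Tests for Unobserved Treatment Effect Heterogeneity}\label{sec:tests}

Let $O_i=(Y_i,D_i,X_i,Z_i)$, $i\le n$, be independent copies of $O=(Y,D,X,Z)$, with $X$ scalar as in HHX. We write $\E_n$ for the sample mean, and $c,C$ for positive constants that do not depend on $n$. Given estimators $\hat\mu$ and $\hat p$, define $\hat\delta$ and $\hat W$ by \eqref{eq:wald}.

\subsection{Discrete Covariates}

Let $\hat\mu(x,z)$, $\hat p(x,z)$ and $\hat F(w|x,z)$ be the means of $Y$, $D$ and $\I(\hat W\le w)$ over the observations with $(X_i,Z_i)=(x,z)$. The statistic of HHX is
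\[
\hat{\mathcal T}_n=\sup_{w\in\R,\ x\in\Su_X}\sqrt n\,\big|\hat F(w|x,0)-\hat F(w|x,1)\big|.
\]

\begin{assumption}\label{a:disc}
$\Su_X$ is finite, every cell $(x,z)$ has positive probability, $\E Y^2<\infty$, and $Y$ has a uniformly continuous density given $(D,X,Z)$.
\end{assumption}

\noindent
The second moment is needed for the covariance below to exist, and is added in \citet{HHX18}. Let $H_z(w|x)=\P(W\le w,D=0|X=x,Z=z)$, and let $H_z'$ be its derivative in $w$. Put $\kappa(w,x)=[H_0'(w|x)-H_1'(w|x)]/\pi(x)$ and
\begin{multline*}
\xi_{wx}=\Big\{\I(W\le w)-F_{W|X}(w|x)+\kappa(w,x)\big[W-\E(W|X)\big]\Big\}\\
\times\left[\frac{\I(X=x,Z=0)}{\P(X=x,Z=0)}-\frac{\I(X=x,Z=1)}{\P(X=x,Z=1)}\right].
\end{multline*}
This is $\psi_{wx}+\phi_{wx}$ in the notation of HHX.

\begin{theorem}\label{t:disc}
Suppose Assumptions \ref{a:iv} and \ref{a:disc} hold. Under $\mathbb H_0$, $\hat{\mathcal T}_n\overset{d}{\to}\sup_{w,x}|\mathcal Z(w,x)|$, where $\mathcal Z$ is a centered Gaussian process with covariance $\E(\xi_{wx}\xi_{w'x'})$. Under $\mathbb H_1$,
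\[
n^{-1/2}\hat{\mathcal T}_n\overset{p}{\to}\sup_{w,x}\big|F_{W|XZ}(w|x,0)-F_{W|XZ}(w|x,1)\big|.
\]
\end{theorem}

\noindent
If the hypotheses of Theorem~\ref{t:main} also hold, the last limit is positive and the test is consistent.

\subsection{Continuous Covariates}

Let $q(x,z)=f_{X|Z}(x|z)\P(Z=z)$ and $\omega=(1-Z)q(X,1)-Zq(X,0)$. The contrast that HHX denote by $G(w,x;0)-G(w,x;1)$ is
\[
\Delta(w,x)=\E\big[\omega\,\I(X\le x)(w-W)_+\big].
\]
For $A\in\{1,D,Y\}$ and $z\in\{0,1\}$, estimate $m_{Az}(u)=\E(A|X=u,Z=z)q(u,z)$ by
\[
\hat m_{Az}(u)=\frac1{n-1}\sum_j A_j\I(Z_j=z)\,k_n(u,X_j),\qquad
k_n(u,u')=\frac1hK_{n,u}\Big(\frac{u'-u}h\Big).
\]
The sum runs over $n-1$ observations, and omits observation $i$ when $u=X_i$. Set $\hat q=\hat m_{1z}$, $\hat p=\hat m_{Dz}/\hat m_{1z}$ and $\hat\mu=\hat m_{Yz}/\hat m_{1z}$, and define $\hat\omega$ from $\hat q$. Then
\[
\hat\Delta(w,x)=\E_n\big[\hat\omega\,\I(X\le x)(w-\hat W)_+\big],\qquad
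\hat{\mathcal T}^c_n=\sup_{\Su_{WX}}\sqrt n\,|\hat\Delta|.
\]
A fixed kernel $K_{n,u}=K$ gives the statistic of HHX. We allow boundary corrections as well. The reason is that a fixed kernel cannot have uniformly small bias on an interval support where the density is bounded away from zero.

\begin{assumption}\label{a:bdd}
$Y$ and $q$ are bounded, $\inf_{x\in\Su_X}q(x,0)q(x,1)\pi(x)>0$, and $\P(|W-w|\le\gamma)\le C\gamma$ for all $w\in\R$ and $\gamma>0$.
\end{assumption}

\begin{assumption}\label{a:ker}
The $|K_{n,u}|$ are dominated by one bounded integrable function. There is a $K$ with $\int K=1$ such that, for almost every $u\in\Su_X$, $K_{n,u}=K$ for all large $n$. Also $h\to0$ and $n^\iota/\sqrt{nh}\to0$ for some $\iota>1/4$.
\end{assumption}

\begin{assumption}\label{a:bias}
Uniformly in $u\in\Su_X$, each $\hat m_{Az}(u)$ has bias $O(n^{-\iota})$, while $\hat q(u,z)$ and $\hat\delta(u)$ have bias $o(n^{-1/2})$.\footnote{The ratio $\hat\delta(u)$ is undefined with positive probability. To give it a mean, we set it to zero on that event and truncate it at a fixed level above $\sup|\delta|$. The test statistic itself needs no truncation.}
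\end{assumption}

\noindent
In place of Assumption~\ref{a:bdd}, HHX list compactness of $\Su_W$, boundedness of $f_{X|Z}$, and a lower bound on $|q(x,1)-q(x,0)|$. We list what their proofs use. Their Lemma B.1 treats $Y$ as bounded and the denominator $q(x,0)q(x,1)\pi(x)$ as bounded below, and their Lemma 3.1 uses the bound on $\P(|W-w|\le\gamma)$. The bandwidth and bias rates are theirs. These rates can be met, for example, with $\Su_X=[0,1]$, twice continuously differentiable $m_{Az}$, second-order boundary kernels, and $h=n^{-0.3}$. We make no use of their differentiability assumptions or of $nh^3\to\infty$, most of which \citet{HHX18} also drop.

Under Assumption~\ref{a:bdd}, $|W|\le M$ for some $M$. Let $T=[-M,M]\times\Su_X$. Put $\kappa^c(w,x)=[H_0(w|x)-H_1(w|x)]/\pi(x)$ and
\[
\xi^c_{wx}=\omega\,\I(X\le x)\Big\{(w-W)_+-\E[(w-W)_+|X]+\kappa^c(w,X)\big[W-\E(W|X)\big]\Big\}.
\]
This is $\psi^c_{wx}+\phi^c_{wx}$ in HHX, once their $\lambda(w-W)$ is corrected to the function $\lambda(W-w)=(w-W)_+$ that appears in their statistic and their proof.

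\begin{theorem}\label{t:cont}
Suppose Assumptions \ref{a:iv} and \ref{a:bdd}--\ref{a:bias} hold. Then $\sqrt n(\hat\Delta-\Delta)$ converges weakly in $\ell^\infty(T)$ to a tight centered Gaussian process $\mathcal Z^c$. Under $\mathbb H_0$, its covariance is $\E(\xi^c_{wx}\xi^c_{w'x'})$ and
\[
\hat{\mathcal T}^c_n\overset{d}{\to}\sup_{\Su_{WX}}|\mathcal Z^c|.
\]
Under $\mathbb H_1$, $n^{-1/2}\hat{\mathcal T}^c_n\overset{p}{\to}\sup_{\Su_{WX}}|\Delta|$.
\end{theorem}

\noindent
Any fixed subset of $T$ may replace $\Su_{WX}$, provided it does so in both the statistic and its limits. HHX write the limits as suprema over $\R\times\Su_X$. That form is obtained when the statistic is maximized over $J\times\Su_X$, where $J$ is the convex hull of $\Su_W$. Indeed, for $w$ below $J$ every term of $\xi^c_{wx}$ and $\Delta$ is zero. For $w$ above $J$, $\xi^c_{wx}=0$ because $\kappa^c=1$, and $\Delta=0$ because $\E(W|X,Z)=\E(W|X)$ and $\E(\omega|X)=0$.

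\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proofs of Lemmas and Theorems}\label{app:proofs}

In the first two proofs we condition on $X=x$ and write
\[
a(v)=\tilde g(0,x,v)+\delta(x),\qquad b(v)=\tilde g(1,x,v).
\]
Thus $W=a(V)$ if $D=0$, and $W=b(V)$ if $D=1$.

\subsection{Proof of Lemma \ref{l:straddle}}
\begin{proof}
The pair $(V,\eta)$ is independent of $Z$. Moving $Z$ from 0 to 1 moves $D$ from 0 to 1 on $\mathcal C$ and leaves it unchanged elsewhere. Hence
\[
F_{W|XZ}(w|x,0)-F_{W|XZ}(w|x,1)=\P(\mathcal C,\,a(V)\le w)-\P(\mathcal C,\,b(V)\le w).
\]
The sets $\{a\le w\}$ and $\{b\le w\}$ are left half-lines (possibly empty or all of $\R$), so one contains the other. The absolute difference of the two probabilities is therefore the probability that $\mathcal C$ occurs and exactly one of $a(V)$, $b(V)$ is at most $w$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
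\begin{proof}
Under $\mathbb H_0$ we have $Y=Y_0+\tau(x)D$, so $\mu(x,1)-\mu(x,0)=\tau(x)\pi(x)$. Then $\delta(x)=\tau(x)$, and $W=Y_1$ is independent of $Z$.

Conversely, let $W$ be independent of $Z$, and put $N=\{u:a(u)=b(u)\}$. Lemma~\ref{l:straddle} at all rational $w$ shows that $V\in N$ for almost every complier. By Assumption~\ref{a:supp}, for almost every value $v$ of $V$ in the whole population, $a(v)$ and $b(v)$ lie in the common complier support of $a(V)$ and $b(V)$. We show that $a(v)=b(v)$, which is $\mathbb H_0$.

Under R(i), we may take $b$ to be continuous at $v$. Choose $u_k\in N$ with $a(u_k)\to a(v)$. Since $a$ is strictly increasing, $u_k\to v$. Hence $b(v)=\lim b(u_k)=\lim a(u_k)=a(v)$.

Under R(ii), suppose $v\notin N$. For $u\in N$, the value $a(u)=b(u)$ is below both $a(v)$ and $b(v)$ if $u<v$, and above both if $u>v$. The complier c.d.f.\ then agrees at two distinct points of its support, a contradiction.
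\end{proof}

\subsection{Proof of Theorem \ref{t:disc}}
\begin{proof}
Fix $x$ and suppress it. Let $\hat\E_z$ be the sample mean in cell $(x,z)$, let $\hat H_z(w)=\hat\E_z\I(W\le w,D=0)$, and put $e=\hat\delta-\delta$. The definitions give two exact identities:
\[
e=\frac{(\hat\E_1-\hat\E_0)W}{\hat p(1)-\hat p(0)},\qquad
\hat F(w|z)=\hat\E_z\I(W\le w)+\hat H_z(w-e)-\hat H_z(w).
\]
Since $W$ has the same mean in both cells, $e=(\hat\E_1-\hat\E_0)W/\pi+o_p(n^{-1/2})=O_p(n^{-1/2})$.

The function $H_z'$ is uniformly continuous and integrable, hence bounded. By Donsker's theorem, $\sqrt n(\hat H_z-H_z)$ is asymptotically uniformly equicontinuous. Therefore $\hat H_z(w-e)-\hat H_z(w)=-eH_z'(w)+o_p(n^{-1/2})$ uniformly in $w$. Subtracting across cells, we get, uniformly in $w$,
\begin{equation}\label{eq:disc}
\hat F(w|0)-\hat F(w|1)=(\hat\E_0-\hat\E_1)\big[\I(W\le w)+\kappa(w)W\big]+o_p(n^{-1/2}).
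\end{equation}
The claim under $\mathbb H_1$ now follows from the Glivenko--Cantelli theorem.

The functions in brackets form a Donsker class, being half-line indicators plus bounded multiples of one square-integrable variable. Under $\mathbb H_0$ each has the same mean in both cells, by Theorem~\ref{t:main}, and subtracting that mean leaves \eqref{eq:disc} unchanged. The centered cell means are uniformly $O_p(n^{-1/2})$, so the cell frequencies in their denominators may be replaced by cell probabilities. The right side becomes $\E_n\xi_{wx}+o_p(n^{-1/2})$. As $\Su_X$ is finite, $\sqrt n\,\E_n\xi_{wx}$ converges weakly to $\mathcal Z$ jointly in $(w,x)$, and the continuous mapping theorem applies.
\end{proof}

\subsection{Proof of Theorem \ref{t:cont}}

We use the following special case of \citet[Theorem 19.28]{vdV98}.
\begin{quote}
(CLT) Let $(T,\rho)$ be a totally bounded semimetric space, and let the functions $f_{n,t}(O)$ be bounded uniformly in $n$ and $t\in T$. Suppose that $\E(f_{n,s}-f_{n,t})^2\le C\rho(s,t)$, that for $0<\alpha<1$ each class $\{f_{n,t}:t\in T\}$ is covered by $C\alpha^{-4}$ brackets of $L^2$ size $\alpha$, and that $f_{n,t}\to f_t$ in $L^2$ for each $t$. Then $\sqrt n(\E_n-\E)f_{n,t}$ converges weakly in $\ell^\infty(T)$ to a tight centered Gaussian process with covariance $\mathrm{Cov}(f_s,f_t)$.
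\end{quote}
Assumptions \ref{a:bdd} and \ref{a:ker} give, for all $u\in\Su_X$,
\begin{equation}\label{eq:k}
|k_n|\le C/h,\qquad \E|k_n(u,X)|\le C,\qquad \E|k_n(X,u)|\le C.
\end{equation}

\begin{proof}
Write $t=(w,x)$, let $O'$ be an independent copy of $O$, and fix $r\in(1/4,\iota)$. Remainder terms are uniform in $t\in T$.

\emph{Step 1: one double sum.} Let $e_i=\hat W_i-W_i$. Apply Lemma~\ref{l:first} at $u=X_i$, conditionally on $O_i$, and take a union bound over $i$. With probability tending to one, for all $i$,
\[
|e_i|+|\hat\omega_i-\omega_i|\le Cn^{-r},\qquad
\hat\omega_ie_i=\frac{\omega_i(1-D_i)}{n-1}\sum_{j\ne i}k_n(X_i,X_j)\,\ell(X_i,O_j)+O(n^{-2r}),
\]
where $\ell$ is the bounded function in \eqref{eq:ell}. For any real $e$,
\[
\big|(w-W-e)_+-(w-W)_++e\,\I(W\le w)\big|\le|e|\,\I(|W-w|\le|e|).
\]
By Assumption~\ref{a:bdd} and Donsker's theorem, $\sup_w\E_n\I(|W-w|\le Cn^{-r})=O_p(n^{-r}+n^{-1/2})$. So linearizing $(w-\hat W)_+$ changes $\hat\Delta$ by $o_p(n^{-1/2})$. Moreover, $\hat\omega_i=(n-1)^{-1}\sum_{j\ne i}k_n(X_i,X_j)(Z_j-Z_i)$ exactly. Hence
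\[
\hat\Delta(t)=\frac1{n(n-1)}\sum_{i\ne j}\zeta_t(O_i,O_j)+o_p(n^{-1/2}),
\]
where $\zeta_t(O,O')=k_n(X,X')\chi_t(O,O')$ and
\[
\chi_t(O,O')=\I(X\le x)\big\{(Z'-Z)(w-W)_+-\omega(1-D)\I(W\le w)\,\ell(X,O')\big\}.
\]

\emph{Step 2: projection.} Let $\zeta^1_t(o)=\E\zeta_t(o,O')$, $\zeta^2_t(o)=\E\zeta_t(O',o)$ and $f_{n,t}=\zeta^1_t+\zeta^2_t$. The bias bounds in Assumption~\ref{a:bias} and Lemma~\ref{l:first} give, uniformly in $O$,
\begin{equation}\label{eq:z1}
\zeta^1_t(O)=\omega\,\I(X\le x)(w-W)_++o(n^{-1/2}).
\end{equation}
In particular, $\E\zeta_t=\Delta(t)+o(n^{-1/2})$. Apply Lemma~\ref{l:split} to each of the two terms of $\zeta_t$. By \eqref{eq:k} its bound is $O(n^{-1}h^{-1/2})=o(n^{-1/2})$, so
\begin{equation}\label{eq:lin}
\sqrt n\,\big[\hat\Delta(t)-\Delta(t)\big]=\sqrt n\,(\E_n-\E)f_{n,t}+o_p(1).
\end{equation}

\emph{Step 3: the conditions of (CLT).} For $s=(w',x')$, let $\rho(s,t)=|w-w'|+|F_X(x)-F_X(x')|$. Whenever $\rho(s,t)\le\gamma\le1$,
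\[
|\zeta_s-\zeta_t|(O,O')\le C|k_n(X,X')|\,\big\{\gamma+\I(|W-w|\le\gamma)+\I(|F_X(X)-F_X(x)|\le\gamma)\big\}.
\]
The factor in braces is at most 3 and has mean at most $C\gamma$. Integrating out each argument in turn and using \eqref{eq:k}, we get $|f_{n,s}-f_{n,t}|\le B$. Here $B$ does not depend on $s$, $B\le C$, and $\E B\le C\gamma$. Thus $\E B^2\le C\gamma$. Since $O(\gamma^{-2})$ balls of radius $\gamma$ cover $T$, the brackets $[f_{n,t}-B,f_{n,t}+B]$ with $\gamma=c\alpha^2$ are as required.

For the limit of $f_{n,t}$, write
\[
\zeta^2_t(O)=\int k_n(u,X)\beta_t(u,O)\,du,\qquad \beta_t(u,o)=f_X(u)\,\E[\chi_t(O',o)|X'=u].
\]
Now $\beta_t(u,O)$ is a linear combination of the six bounded variables $A\I(Z=z)$, with coefficients $\varphi(u)$ satisfying $|\varphi|\le Cf_X$. For each such coefficient, $\int k_n(u,\cdot)\varphi(u)\,du\to\varphi$ in $L^1(\R)$. For a fixed kernel this is the usual property of approximate identities, and boundary corrections add at most $C\int\I(K_{n,u}\ne K)|\varphi(u)|\,du\to0$. These functions and $f_X$ are uniformly bounded, so $\zeta^2_t(O)\to\beta_t(X,O)$ in $L^2$. With \eqref{eq:z1},
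\[
f_{n,t}\to f_t=\omega\,\I(X\le x)(w-W)_++\beta_t(X,O)\quad\text{in }L^2.
\]
Weak convergence now follows from \eqref{eq:lin} and (CLT). It implies the claim under $\mathbb H_1$.

\emph{Step 4: the null.} Under $\mathbb H_0$, Theorem~\ref{t:main} gives $W\indep Z\mid X$. Since $\E(\omega|X)=0$, we have $\Delta=0$. Independence also gives
\[
\beta_t(X,O)=\I(X\le x)\Big\{[Zf_X(X)-q(X,1)]\,\E[(w-W)_+|X]-\kappa^c(w,X)\,q(X,0)q(X,1)\pi(X)\,\ell(X,O)\Big\}.
\]
Here $Zf_X(X)-q(X,1)=-\omega$. By \eqref{eq:ell}, $q(X,0)q(X,1)\pi(X)\ell(X,O)=-\omega[W-\E(W|X)]$. So $f_t=\xi^c_{wx}$, which has mean zero, and the continuous mapping theorem completes the proof.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

Define
\begin{equation}\label{eq:ell}
\ell(u,O)=\frac{2Z-1}{q(u,Z)\pi(u)}\Big\{Y-\mu(u,Z)-\delta(u)\big[D-p(u,Z)\big]\Big\},
\end{equation}
and let $L(u)=(n-1)^{-1}\sum_jk_n(u,X_j)\ell(u,O_j)$, with the same observations as in $\hat m_{Az}(u)$.

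\begin{lemma}\label{l:first}
Suppose Assumptions \ref{a:bdd}--\ref{a:bias} hold and $r\in(1/4,\iota)$. Uniformly in $u\in\Su_X$, with probability $1-o(n^{-2})$,
\[
\max_z|\hat q(u,z)-q(u,z)|+|\hat\delta(u)-\delta(u)|\le Cn^{-r},\qquad |\hat\delta(u)-\delta(u)-L(u)|\le Cn^{-2r}.
\]
Moreover, $\sup_u|\E L(u)|=o(n^{-1/2})$.
\end{lemma}

\begin{proof}
By \eqref{eq:k}, the summands of $\hat m_{Az}(u)$ and their variances are bounded by $C/h$. The bias is $o(n^{-r})$. Bernstein's inequality therefore gives, for large $n$,
\[
\P\big(|\hat m_{Az}(u)-m_{Az}(u)|>n^{-r}\big)\le2\exp(-cn^{1-2r}h)\le2\exp(-cn^{2\iota-2r})=o(n^{-2}).
\]
The Wald ratio is a rational function of the six $m_{Az}$, and its denominators are bounded away from zero by Assumption~\ref{a:bdd}. Taylor's formula gives both inequalities, and differentiating \eqref{eq:wald} shows that the linear term is $L(u)$. On the exceptional event, the truncated $\hat\delta$ is bounded and $|L|\le C/h\le Cn$. Hence $\E L(u)=\E\hat\delta(u)-\delta(u)+O(n^{-2r})+o(n^{-1})=o(n^{-1/2})$.
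\end{proof}

The second lemma uses a standard bound for weighted empirical c.d.f.'s \citep[Theorems 2.6.7 and 2.14.1]{vdVW96}. Let $\Lambda_t(O)=\I(W\le w,X\le x)$. There is a constant $C$ such that, for every $m$ and every square-integrable $\varphi$,
\begin{equation}\label{eq:max}
\E\sup_{t\in T}\Big|\sum_{i=1}^m\big\{\Lambda_t(O_i)\varphi(O_i)-\E[\Lambda_t(O)\varphi(O)]\big\}\Big|\le C\sqrt{m\,\E\varphi(O)^2}.
\end{equation}
Since $(w-W)_+=\int_{-M}^w\I(W\le s)\,ds$, the bound also holds for $\Lambda_t(O)=\I(X\le x)(w-W)_+$, with $2MC$ in place of $C$.

\begin{lemma}\label{l:split}
Let $|W|\le M$, let $\Lambda_t$ be either of these two families, and let $\zeta_t(o,o')=\Lambda_t(o)Q(o,o')$ with $\E Q(O,O')^2<\infty$. Put $\zeta^1_t(o)=\E\zeta_t(o,O')$ and $\zeta^2_t(o)=\E\zeta_t(O',o)$. Then
\[
\E\sup_{t\in T}\Big|\frac1{n(n-1)}\sum_{i\ne j}\zeta_t(O_i,O_j)-\E\zeta_t-(\E_n-\E)(\zeta^1_t+\zeta^2_t)\Big|\le\frac{C\sqrt{\E Q^2}}{n-1}.
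\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $O$, and put $\bar Q(o,o')=Q(o,o')-\E Q(o,O')$. The quantity inside the absolute value is $R_t/[n(n-1)]$, where
\[
R_t=\sum_{i\ne j}\Big\{\Lambda_t(O_i)\bar Q(O_i,O_j)-\int\Lambda_t\,\bar Q(\cdot,O_j)\,dP\Big\}.
\]
For $I\subseteq\{1,\dots,n\}$, let $\varphi_I=\sum_{j\notin I}\bar Q(\cdot,O_j)$. A given pair $i\ne j$ has $i\in I$ and $j\notin I$ for exactly a quarter of the sets $I$. Hence
\[
R_t=\frac4{2^n}\sum_I\ \sum_{i\in I}\Big\{\Lambda_t(O_i)\varphi_I(O_i)-\int\Lambda_t\varphi_I\,dP\Big\}.
\]
Given the observations outside $I$, the function $\varphi_I$ is fixed and \eqref{eq:max} applies to the inner sum. The summands of $\varphi_I(o)$ are independent and centered, so $\E\int\varphi_I^2\,dP\le n\E Q^2$. By Jensen's inequality, $\E\sup_t|R_t|\le Cn\sqrt{\E Q^2}$.
\end{proof}

\end{document}
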